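# Online Nonstochastic State Estimation: The Minimax Regret Exponent of Every Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online estimation of the hidden state of a known linear system that is driven by bounded adversarial disturbances and observed in Gaussian noise. The learner never sees a state or a loss, yet is compared with the best stable linear observer in hindsight. For every minimal system, stable or not, we prove that the minimax regret is $T^{\alpha+o(1)}$ and give $\alpha$ in closed form. The exponent is determined by the invariant zeros on the unit circle. Without such zeros the regret is polylogarithmic. With them it can be polylogarithmic, linear, or one of infinitely many intermediate powers, the smallest being $T^{1/5}$. The optimal algorithm combines gradient descent on output-based gradient estimates with narrowband filters that profit from the disturbances it cannot measure.

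## 1 Introduction

We consider causal estimation of the state $x_t\in\mathbb R^n$ of a known system

$$x_{t+1}=Ax_t+Bw_t,\qquad y_t=Cx_t+Dw_t+v_t.\tag{1}$$

Here $w_t\in\mathbb R^m$ is a *nonstochastic* disturbance and $v_t\in\mathbb R^p$ is Gaussian sensor noise. The spectrum of $A$ is unrestricted.

Kalman and $\mathcal H_\infty$ filters fix a gain before the disturbance is known. Pai and Zheng [1] showed that this commitment is unnecessary for predicting the *output* of a marginally stable system: they obtain $O(\log^2T)$ regret against the best Luenberger gain in hindsight. Observers, however, are built to estimate the *state*. The method of [1] regresses on a target that is revealed each round, whereas the state is never revealed. This raises a basic question: *For which systems, and at what rate, can outputs alone teach us to estimate the state as well as the best observer in hindsight?*

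**Our Contribution.** We determine the regret exponent of every minimal system (Theorem 1).

- If no invariant zero lies on the unit circle, the regret is polylogarithmic. This covers generic systems with $m\le p$, including unstable and nonminimum-phase ones.
- The regret is linear exactly when, at some frequency, the sensors see some disturbance directions but not others. This always happens if $m>p$.
- In every remaining case the regret is sublinear, with an explicit exponent. In particular, every system with one disturbance channel admits $o(\sqrt T)$ regret.

The main new tool is *hedging*. Near a zero, the gradient of the loss cannot be estimated accurately. But a large gradient error requires large disturbance power near that frequency, and a suitable causal filter converts this power into a reduction in loss.

**Related Work.** Regret bounds for marginally stable systems have mostly concerned revealed targets [1–3]. For the hidden state of an *unknown* Gaussian system, Ye et al. [4] prove a linear lower bound and obtain $\tilde O(\sqrt T)$ regret from additional state measurements. We assume a known model and use no additional measurements.

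*Universal Filtering.* The closest results are those of Moon and Weissman [5] and Garber and Hazan [6]. They obtain logarithmic expected regret for a bounded signal observed directly in white noise, a setting without dynamics or zeros. We borrow their noise-corrected losses and the blocked gradient descent of [6]. Frequency cutoffs are familiar from quadratic functional estimation under deconvolution [7].

*Robust Observers.* Unknown-input observers cancel the disturbance, which requires stable zeros [8]. Regret-optimal filters [9, 10] compete with a noncausal estimator, with regret proportional to the disturbance energy. Our parametrization around a reference observer is of Youla type, as in nonstochastic control [11].

**Organization.** Section 2 sets up the problem and Section 3 states the classification. Sections 4 and 5 give the upper and lower bounds. Proofs are in the appendix.

**Notation.** A filter $P(z)=\sum_jP_jz^{-j}$ acts by $(Pa)_t=\sum_jP_ja_{t-j}$. We identify it with its values at $z=e^{\mathrm i\theta}$. Its pointwise adjoint is $P^*$ and its $L^2$ norm is $\|P\|_2$. It is *polynomial* if it is causal with finitely many taps. The norm

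$$\|P\|_{(\nu)}=\sum_j(1+\nu|j|)\|P_j\|$$

is submultiplicative and nondecreasing in $\nu$. We put $\langle a,b\rangle=\operatorname{Re}a^*b$ and write $\mathbf 1_i$ for a coordinate vector. Inputs vanish for $t<0$.

The symbols $\lesssim$ and $\tilde O$ hide a system-dependent polynomial in $\kappa,\gamma^{-1},C_w,\log T$, whose arguments are defined below. "With high probability" (w.h.p.) means with probability at least $1-e^{-\Lambda_0}$ for any prescribed $\Lambda_0\lesssim1$. Hidden factors may depend on this choice.

## 2 Problem Formulation

**Assumption 1 (System Regularity).** (i) $(A,B)$ is controllable, $(A,C)$ is observable, and $\binom BD$ has full column rank. (ii) $x_0=0$, and the $v_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with known $\sigma>0$. (iii) The sequence $w$ is fixed in advance and satisfies $\|w_t\|\le C_w$.

**Interaction Protocol.** At time $t=1,\dots,T$, the learner computes $\hat x_t$ from $y_{0:t-1}$. It incurs the unobserved loss $\|\hat x_t-x_t\|^2$.

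**Competing with Linear Observers.** Fix $\tilde L$ such that $\tilde A=A-\tilde LC$ is nilpotent, and run the reference observer

$$\tilde x_{t+1}=A\tilde x_t+\tilde L\Delta_t,\qquad \Delta_t=y_t-C\tilde x_t,\qquad \tilde x_0=0.$$

The class $\mathcal Q_{\kappa,\gamma}$ consists of the observers

$$\hat x^Q_t=\tilde x_t+\sum_{j\ge1}Q_j\Delta_{t-j},\qquad \|Q_j\|\le\kappa(1-\gamma)^{j-1}.$$

The Luenberger observer with gain $L$ has $Q_j=(A-LC)^{j-1}(L-\tilde L)$. Thus, after adjusting $\kappa$, the class contains all strongly stable gains considered in [1]. Define

$$\mathrm{Reg}_T=\sum_{t=1}^T\|\hat x_t-x_t\|^2-\min_{Q\in\mathcal Q_{\kappa,\gamma}}\sum_{t=1}^T\|\hat x^Q_t-x_t\|^2 .$$

**Invariant Zeros.** The system is *left invertible* if $\left(\begin{smallmatrix}zI-A&-B\\C&D\end{smallmatrix}\right)$ has full column rank for some $z$. In that case, let $k_1\le\dots\le k_m$ be the vanishing orders at $\zeta$ of its last $m$ invariant factors. The point $\zeta$ is a *zero* if $k_m\ge1$.

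Let $e_t=x_t-\tilde x_t$, let $h=\lceil\gamma^{-1}\log T\rceil$, and let $\phi_t$ stack $\Delta_{t-1},\dots,\Delta_{t-h}$.

**Lemma 1 (Finite-Memory Reduction).** *There are polynomial filters such that $\Delta=Gw+G_vv$ and $e=Hw+H_vv$, with the following properties.*

1. *On the unit circle, $H$ is injective on $\ker G$.*
2. *$[G\ \ G_v]$ has a polynomial right inverse.*
3. *$\operatorname{Cov}(\phi_t)\succeq\mu I$ for $t\ge h+n$, where $1/\mu\lesssim1$.*
4. *$G$ has generic rank $m$ exactly when the system is left invertible. In that case, after a change of variable in $w$ that alters $C_w$ by a constant factor, $G=U\operatorname{diag}(d_1,\dots,d_m)$. Here $U$ is polynomial with a polynomial left inverse $U^+$, and $d_i$ vanishes to order $k_i$ at each point of the unit circle.*

We use these coordinates whenever the system is left invertible, and write $G^+=\operatorname{diag}(1/d_i)U^+$.

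## 3 The Minimax Regret Exponent

For a unit-circle zero $\zeta$, put $g=k_1$ and $k=k_m$. Call $\zeta$ *balanced* if $g=k$. Call it *exceptional* if $m=1$, $\zeta=\pm1$ and $k$ is odd. Set

$$c_0=0,\qquad c_1=3,\qquad c_j=\frac{(2j-1)^2}{2j-2}\quad(j\ge2).$$

| Type of zero | $\alpha(\zeta)$ |
|---|---|
| unbalanced | $(2k-1)/(2k-1+c_g)$ |
| balanced, not exceptional, $k=1$ | $1/5$ |
| balanced, not exceptional, $k\ge2$ | $1-c_k/(4k-1)$ |
| exceptional, $k=1$ | $0$ |
| exceptional, $k\ge3$ | $(2k-3)^2/(8k^2-14k+9)$ |

Let $\alpha=\max_\zeta\alpha(\zeta)$, with $\alpha=0$ if there is no unit-circle zero. Let $\alpha=1$ if the system is not left invertible.

**Theorem 1 (Minimax Regret).** *Under Assumption 1, fix sufficiently large $\kappa$ and $\gamma^{-1}$, and let $C_w=\log T$. Then*

$$\inf_{\text{learners}}\ \sup_w\ \mathbb E\max\{1,\mathrm{Reg}_T\}=T^{\alpha+o(1)}.$$

*If $\alpha=0$, the left side is at most polylogarithmic in $T$.*

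This follows from Theorems 2 and 3, which give the dependence on $C_w$. As in [1], the object of study is the realized regret. Negative regret on some noise realizations does not offset positive regret on others.

**Remark 1 (Examples).** Let $y=dw+v$ for a scalar polynomial filter $d$, with the last $\deg d$ disturbances as the state.

| $d$ | $1-z^{-1}$ | $1+z^{-2}$ | $(1-z^{-1})^2$ | $(1-z^{-1})^3$ |
|---|---|---|---|---|
| $\alpha$ | $0$ | $1/5$ | $5/14$ | $3/13$ |

The first and third systems placed side by side have $\alpha=1/2$. The sampled double integrator with a position sensor and an adversarial force, $B=(\tfrac12,1)^\top$, has a simple zero at $-1$, so its regret is polylogarithmic. If all state and sensor coordinates are adversarial, as in [1], then $m>p$ and state regret is linear.

## 4 Hedged Gradient Descent

Assume $\alpha<1$. Then $G(\zeta)=0$ at every unit-circle zero. Our target regret is $R=1$ if $\alpha=0$, and $R=\lceil T^{\alpha+\delta}\rceil$ otherwise, for a fixed $\delta\in(0,1-\alpha)$. Put $\varepsilon=\sqrt{R/T}$.

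Let $\mathcal F_t$ be generated by $v_{0:t}$. We write $\mathcal E(K,K')$ for any process of the form $m_t+V_t-V_{t+1}$ such that

- $m_t$ is an $\mathcal F_t$-martingale difference;
- $m_t$ and $V_t$ are polynomials of degree at most two in $v$;
- $\|m_t\|_{L^2}\lesssim K$ and $\|V_t\|_{L^2}\lesssim K'$.

Such errors nearly cancel when summed against slowly varying weights.

### 4.1 Estimating Gradients from Outputs

Let $\mathbb E_0$ denote expectation when $w=0$, which the learner can compute. For a filter $\Psi=\Psi^*$, define

$$\Psi^\circ=\Psi_0+2\sum_{j\ge1}\Psi_jz^{-j},\qquad \mathrm{Est}_t(\Psi)=\langle\Delta_t,(\Psi^\circ\Delta)_t\rangle-\mathbb E_0\langle\Delta_t,(\Psi^\circ\Delta)_t\rangle .$$

**Lemma 2 (Observable Quadratic Forms).** *Let $0<\nu\le1$ and $K\ge\nu^{-1/2}$. Suppose $\|\Psi\|_2+\|\Psi G\|_{(\nu)}\lesssim K$ and $\|G^*\Psi G\|_{(\nu)}\lesssim1$. Then*

$$\mathrm{Est}_t(\Psi)=\langle w_t,(G^*\Psi Gw)_t\rangle+\mathcal E(K,K\nu^{-1/2}).$$

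Let $\mathcal Z$ be the set of unit-circle zeros with $\alpha(\zeta)>0$. For $\zeta\in\mathcal Z$, put $b=k-1$ if $\zeta$ is exceptional and $b=k$ otherwise. Its cutoff frequency is $\omega=R^{-1/(2b-1)}\ge1/R$.

Fix a smooth even function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\psi_\nu(\theta)=\psi((\theta-\arg\zeta)/\nu)$ and $\psi_{\mathcal Z}=\sum_{\zeta\in\mathcal Z}\psi_\omega$.

The unobserved part of the gradient of $\|M\phi_t-e_t\|^2$ is $\Xi_t=e_t\phi_t^\top$. Each entry has the form $\Xi_t^Q=\langle e_t,(Q\Delta)_t\rangle$, where $Q$ is a *coordinate filter*: a matrix unit times $z^{-j}$ with $1\le j\le h$. Let $\Theta$ be the Hermitian part of $H^*QG$, and estimate this entry by

$$\hat\Xi^Q_t=\mathbb E_0\Xi^Q_t+\mathrm{Est}_t\big((1-\psi_{\mathcal Z})G^{+*}\Theta G^+\big).$$

We divide the omitted frequencies into *bands* $\iota=(\zeta,\nu,i)$. Here $\zeta\in\mathcal Z$, $1\le i\le m$, and $\nu\in\{\omega,\omega/2,\dots\}$ with $\nu\ge\varepsilon$. There are $O(\log T)$ bands, and we usually suppress the index $\iota$.

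Put $a=k+1$ if $\zeta$ is exceptional and $a=k_i$ otherwise. With $\chi=\psi_{2\nu}-\psi_{\nu/4}$, the *hidden power* of a band is

$$s_t=\nu^a|(\chi w^{(i)})_t|^2 ,$$

where $w^{(i)}$ is the $i$th coordinate of $w$. At balanced zeros we estimate it by $\hat s_t=\mathrm{Est}_t(\nu^a\chi^2G^{+*}\mathbf 1_i\mathbf 1_i^\top G^+)$.

**Lemma 3 (Estimation Errors).** *Let $\Upsilon^Q_t=\langle w_t,(\psi_{\mathcal Z}\Theta w)_t\rangle$. Then*

$$\hat\Xi_t^Q=\Xi_t^Q-\Upsilon_t^Q+\mathcal E(\sqrt R,R).$$

*At balanced zeros, $\hat s_t=s_t+\mathcal E(\nu^{1/2-b},\nu^{-b})$.*

### 4.2 Design of Hedges

Fix a band, and let

$$\partial=1-\zeta z^{-1},\qquad \lambda_\nu=\frac{\nu}{\nu+\partial}.$$

Put $\tau=\varepsilon^{2/(2k_i-1)}$ if $k_i\ge2$, and $\tau=\nu$ if $k_i=1$. Since $H(\zeta)$ is injective, we can choose $\xi\in\mathbb C^n$ so that $z^{-1}(d_i/\partial^{k_i})H^*\xi$ equals $C_\chi\mathbf 1_i$ at $z=\zeta$. Here $C_\chi$ is a large absolute constant.

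The *hedge* is $u_t=\operatorname{Re}(N\Delta)_t$, where $N=0$ if $\nu<\tau$, and otherwise

$$N=\nu^{a-1}\tau^{1-k_i}\,z^{-1}\lambda_\nu^2\lambda_\tau^{k_i-1}\,\xi\mathbf 1_i^\top U^+ .$$

Its *price* is

$$\varsigma=\begin{cases}\nu^a\big(\nu+\min\{1,\tau/\nu\}\big)/\varepsilon,&k_i\ge2,\\ \nu^2/\varepsilon+\nu^{1/2}+R^{-1/2},&k_i=1.\end{cases}$$

Let $W=\min\{T\nu^{2a},\nu^{1-2b}\}$ at balanced zeros, and $W=T\nu^{2a}$ at unbalanced zeros. The exponents of Section 3 enter through the next lemma.

**Lemma 4 (Hedges Are Affordable).** *Every band satisfies $\varsigma\lesssim1$ and $\varsigma^2W\lesssim R$. If $k_i\ge2$, then $\tau\ge1/R$. At balanced zeros, $\varsigma\lesssim T^{-\delta'}$ for some $\delta'>0$.*

**Lemma 5 (Hedges Earn the Hidden Power).** *W.h.p., $\|u_t\|\lesssim\varsigma$ for all $t\le T$. Moreover, for every coordinate filter $Q$,*

$$\langle e_t,u_t\rangle\ge s_t-\tilde O(\varsigma\varepsilon)+\mathcal E(\varsigma\sqrt R,R),\qquad \langle(Q\Delta)_t,u_t\rangle=\tilde O(\varsigma\varepsilon)+\mathcal E(\varsigma\sqrt R,R).$$

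### 4.3 From Hedges to Regret

**Algorithm 1 (Hedged Gradient Descent).** Let $\mathcal M$ be the Frobenius ball of radius $\kappa\sqrt{n/\gamma}$ in $\mathbb R^{n\times ph}$. Divide time into blocks of length $R$. The matrix $M_t$ starts at zero and is constant on each block. Let $\bar M_t=\frac1t\sum_{j\le t}M_j$, and choose sufficiently large $\Lambda,\Lambda'\lesssim1$.

1. **Set the hedge levels.** At unbalanced zeros, $\rho_t=\nu^a$. At balanced zeros,
$$\rho_t=\|M_t-\bar M_t\|_F+\min\Big\{\Lambda'\nu^a,\ \frac1t\max_{0\le r<t}\sum_{j=1}^r\hat s_j+\Lambda'\sqrt{\nu^{1-2b}/t}\Big\}.$$
2. **Estimate.** Output $\hat x_t=\tilde x_t+M_t\phi_t+\Lambda\sum_\iota\rho_tu_t$.
3. **Observe and update.** Form $\nabla_t=2(M_t\phi_t\phi_t^\top-\hat\Xi_t)$. At the end of block $r$, subtract $(\mu Rr)^{-1}$ times the block sum of $\nabla_t$ from $M_t$, and project onto $\mathcal M$.

When $\alpha=0$ there are no bands, and the algorithm is projected gradient descent.

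**Theorem 2 (Upper Bound).** *Under Assumption 1, let $\alpha<1$, $\kappa,C_w\ge1$ and $\gamma\in(0,1]$. Once $T$ exceeds a polynomial in $\kappa,\gamma^{-1},C_w$, Algorithm 1 satisfies $\mathrm{Reg}_T\lesssim R$ w.h.p. for every admissible $w$. Also, $\mathbb E\max\{1,\mathrm{Reg}_T\}\lesssim R$.*

The reference observer has regret $\lesssim T$. This covers both the smaller horizons and the case $\alpha=1$.

## 5 Matching Lower Bounds

**Theorem 3 (Lower Bound).** *Under Assumption 1, there are system-dependent constants $c,C_0>0$ with the following property. Let $\kappa,\gamma^{-1}\ge C_0$ and let $T$ be large. For every learner, possibly randomized, there is an admissible $w$ such that, with probability at least $1/5$:*

1. *$\mathrm{Reg}_T\ge cT$, if $\alpha=1$ and $C_w\ge C_0$. This already holds against Luenberger observers.*
2. *$\mathrm{Reg}_T\ge cT^\alpha/\log^4T$, if $0<\alpha<1$ and $C_w\ge C_0\sqrt{\log T}$.*

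Part 2 is a two-point argument in the style of Le Cam, with one additional requirement. The *average* of the two disturbance spectra must leave no profitable hedge.

Fix a unit-circle zero $\zeta$ with $g\ge1$, and define

$$\varpi=|z-\zeta|^{-2}+|z-\bar\zeta|^{-2},\qquad f^\star=(2+\tau\varpi)I .$$

Here $\tau\in[0,1]$ is a free parameter, with $\tau=0$ if $g=1$. Although $f^\star$ may be singular, its Wiener filter has short memory.

**Lemma 6 (Two Spectra).** *Let $f_0,f_1\succeq I$ be spectral densities of real processes, depending on $T$, with $\|f_j\|_{L^1}+\|Gf_j\|_\infty=O(1)$. Let $q\in(0,\frac12]$, and let $Q$ be a fixed real strictly causal polynomial filter. Put*

$$\bar f=(1-q)f_0+qf_1,\quad f'=f_1-f_0,\quad \vartheta=\int\operatorname{tr}(H^*QGf')\frac{d\theta}{2\pi},\quad R_*=qT\vartheta^2 .$$

*Suppose that*

- *(a) $T\|Gf'G^*\|_2^2+\|Gf'\|_2^2+\|f'\|_{L^1}^2\to0$;*
- *(b) $T\|G(\bar f-f^\star)\|_2^2+\max_j\|f_j\|_2^2=o(R_*)$.*

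*Then part 2 of Theorem 3 holds with lower bound $cR_*$.*

## 6 Conclusion

The cost of learning a state estimator from outputs is governed by the zeros of the system on the unit circle. Its poles do not affect the exponent.

Our results require a known model and disturbances that do not react to the sensor noise. The intermediate lower bounds use the class $\mathcal Q_{\kappa,\gamma}$, and we do not claim them for static gains alone. Sharp logarithmic factors also remain open.

---

## Appendix A: Omitted Details for Section 2

### A.1 Proof of Lemma 1 (Finite-Memory Reduction)

We have $e_{t+1}=Ae_t+Bw_t-\tilde L\Delta_t$ and $\Delta_t=Ce_t+Dw_t+v_t$. Hence

$$H=(zI-\tilde A)^{-1}(B-\tilde LD),\quad H_v=-(zI-\tilde A)^{-1}\tilde L,\quad G=CH+D,\quad G_v=CH_v+I.$$

These filters are polynomial because $\tilde A$ is nilpotent.

**Part 1.** If $Hu=0$ and $Gu=0$, then $Du=0$ and $Bu=0$, so $u=0$.

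**Part 2.** Choose $F$ such that $A+BF$ is nilpotent. Given $\Delta$, set $w=Fe$ and $v=\Delta-Ce-Dw$. Then $e_{t+1}=(A+BF)e_t-\tilde L\Delta_t$, so $(w,v)$ is a polynomial filter of $\Delta$.

**Part 3.** Identify a unit vector $o\in\mathbb R^{ph}$ with a filter having $h$ taps. Then

$$\operatorname{Var}(o^\top\phi_t)=\sigma^2\|o^\top G_v\|_2^2\ge c\int\|o\|^2|\det G_v|^2 .$$

The polynomial $\det G_v$ has constant term $1$. Its modulus is therefore at least $1/\operatorname{poly}(h)$ outside a set of normalized measure $1/(2h)$. Since $\|o(z)\|^2\le h$, that set carries at most half of $\int\|o\|^2$.

**Part 4.** Add $\tilde L$ times the second block row of the system matrix to the first, and take a Schur complement. For $z\ne0$, this makes the system matrix locally equivalent to $\operatorname{diag}(I_n,G)$. The Smith form over $\mathbb R[z^{-1}]$ gives $G=U\operatorname{diag}(d_i)U'$, where $U'$ has a polynomial inverse. Replace $w$ by $U'w$. This preserves parts 1–3. ∎

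## Appendix B: Omitted Details for Section 4

### B.1 Auxiliary Estimates

**Shifts.** Let $X_t$ be polynomials of degree at most two in $v$, with $\|X_t\|_{L^2}\le1$. Telescoping gives $X_t-X_{t+j}=\mathcal E(0,|j|)$. Consequently, for deterministic sequences $x,x'$ of size $\lesssim1$,

$$\langle x_t,(Px')_t\rangle=\langle(P^*x)_t,x'_t\rangle+\mathcal E\Big(0,\sum_j|j|\|P_j\|\Big).\tag{2}$$

In particular, when $x=x'$, we may replace $P$ by its Hermitian part at this cost. Cauchy–Schwarz and shifting also give

$$\|(Px)_t\|^2\le\|P\|_{(0)}\sum_j\|P_j\|\|x_{t-j}\|^2=\|P\|_{(0)}^2\|x_t\|^2+\mathcal E\big(0,\|P\|_{(\nu)}^2/\nu\big).\tag{3}$$

**Bumps.** Suppose $P$ is supported on an arc of length $O(\nu)$, and its $r$th derivative is $O(K\nu^{-r})$ for $0\le r\le3$. Integration by parts gives $\|P_j\|=O(K\nu(1+\nu|j|)^{-3})$. Hence

$$\|P\|_{(\nu)}=O(K).\tag{4}$$

For a sequence $\ell_t$, write $\mathrm{TV}(\ell)=|\ell_1|+\sum_{t<T}|\ell_{t+1}-\ell_t|$.

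**Lemma 7 (Weighted Errors).** *If $X_t=\mathcal E(K,K')$ and $\ell_t$ is predictable with $|\ell_t|\lesssim1$, then w.h.p.*

$$\Big|\sum_t\ell_tX_t\Big|\lesssim K\Big(1+\sum_t\ell_t^2\Big)^{1/2}+K'\,\mathrm{TV}(\ell).$$

*Proof.* A Gaussian polynomial $Y$ of degree at most two satisfies $\|Y\|_{L^r}\le(r-1)\|Y\|_{L^2}$ for $r\ge2$ [12, Ch. 5]. Put $\bar m_t^2=m_t^2+\mathbb E[m_t^2|\mathcal F_{t-1}]$. By the Jensen and Markov inequalities, w.h.p. $|V_t|\lesssim K'$ and $\bar m_t\lesssim K$ for all $t$. Summation by parts handles $V_t$.

Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp(\lambda\sum\ell_tm_t-\frac{\lambda^2}2\sum\ell_t^2\bar m_t^2)$ is a supermartingale, as in [13]. Apply Markov's inequality, with a union bound over dyadic values of $\pm\lambda$. ∎

**Lemma 8 (Centering).** *Let $J,J'$ be polynomial filters with length and coefficients $\lesssim1$. Let $0<\nu\le1$, and let $P$ be causal with $\|P\|_2+\|PG\|_{(\nu)}+\|J^*P\|_{(\nu)}\lesssim K$. Then $X_t=\langle(Jw+J'v)_t,(P\Delta)_t\rangle$ satisfies*

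$$X_t=\mathbb E_0X_t+\langle w_t,(J^*PGw)_t\rangle+\mathcal E(K,K\nu^{-1/2}).$$

*The same error bound holds for $X_t-\mathbb EX_t$.*

*Proof.* We have $\mathbb EX_t=\mathbb E_0X_t+\langle(Jw)_t,(PGw)_t\rangle$. By (2), it suffices to treat $X_t-\mathbb EX_t$.

We use Gordin's decomposition [14]. If $r_t$ is adapted and centered, and $V_t=\sum_{j\ge t}\mathbb E[r_j|\mathcal F_{t-1}]$, then $r_t-V_t+V_{t+1}$ is a martingale difference. Let $l$ bound the lengths of $J$ and $J'$.

First let $r_t$ be the centered version of $\langle(J'v)_t,(P\Delta)_t\rangle$. Its $L^2$ norm is $\lesssim K$, and $\mathbb E[r_j|\mathcal F_{t-1}]=0$ for $j>t+l$. Thus $r_t=\mathcal E(K,K)$.

The remaining term is $\langle(Jw)_t,(PG_vv)_t\rangle$. Shifting each tap of $J$, at cost $\mathcal E(0,K)$, turns it into $\langle w_{t-l},(P'v)_t\rangle$. Here $P'=z^{-l}J^*PG_v$ is causal and $\|P'\|_{(\nu)}\lesssim K$. Its martingale part is $\sum_j\langle w_{t+j-l},P'_jv_t\rangle$, which has $L^2$ norm $\lesssim K$. Finally,

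$$\|V_t\|_{L^2}^2\lesssim\sum_{r\ge1}\Big(\sum_{j\ge r}\|P'_j\|\Big)^2\lesssim K^2/\nu.\qquad∎$$

### B.2 Proofs of Lemmas 2 and 3 (Estimation)

**Lemma 2.** Multiplication by $G$ or $G^*$ commutes with the operation $\circ$, except in $O(1)$ coefficients near lag zero. Each discrepancy is $O(\|\Psi\|_2)$. Since $G^*\Psi=(\Psi G)^*$, we get

$$\|\Psi^\circ G\|_{(\nu)}+\|G^*\Psi^\circ\|_{(\nu)}\lesssim K,\qquad \sum_j|j|\,\|(G^*\Psi^\circ G)_j\|\lesssim K+1/\nu\lesssim K\nu^{-1/2}.$$

Apply Lemma 8 with $J=G$ and $P=\Psi^\circ$. Then use (2) to replace $G^*\Psi^\circ G$ by its Hermitian part $G^*\Psi G$. ∎

**Lemma 3.** Lemma 8 and (2) give $\Xi_t^Q=\mathbb E_0\Xi^Q_t+\langle w_t,(\Theta w)_t\rangle+\mathcal E(1,1)$.

The trigonometric polynomial $\Theta$ has degree and coefficients $\lesssim1$, and vanishes to order at least $g$ at $\zeta$. At an exceptional zero it is a scalar function that is even about $\arg\zeta$, so its order is at least $k+1$.

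Because $GG^+=UU^+$ is polynomial, $G^{+*}\Theta G^+$ has a pole of order at most $k$ at $\zeta$. At an exceptional zero the order is at most $2k-(k+1)=k-1$. So the pole order is at most $b$ on $\mathcal Z$, and there are no other poles on the circle. Similarly, $G^{+*}\Theta$ has poles only on $\mathcal Z$, of order at most $b-1$.

Let $\Psi=(1-\psi_{\mathcal Z})G^{+*}\Theta G^+$. Integrating, and summing (4) over dyadic distances from $\mathcal Z$, gives

$$\|\Psi\|_2^2\lesssim1+\sum_\zeta\omega^{1-2b}\lesssim R,\qquad\|\Psi G\|_{(1/R)}\lesssim\sqrt R,\qquad\|G^*\Psi G\|_{(1/R)}\lesssim1.$$

Lemma 2 with $\nu=1/R$ and $K=\sqrt R$ proves the first claim.

At a balanced zero, $a+b=2k$. The filter defining $\hat s_t$ therefore has $\|\Psi\|_2^2\lesssim\nu^{1-2b}$ and $\|\Psi G\|_{(\nu)}\lesssim1$. Apply Lemma 2 with $K=\nu^{1/2-b}$, and move one factor $\chi$ across by (2). ∎

### B.3 Proof of Lemma 4 (Hedges Are Affordable)

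The sequence $c_j$ increases and satisfies $c_j\le2j+1$. Thus unbalanced exponents are at least $1/2$. All positive exponents are at least $1/5$, and a zero with some $k_i=2$ has exponent at least $5/14$. Hence

$$\alpha(\zeta)>1/(2k_i)\quad\text{whenever }k_i\ge2.\tag{5}$$

This gives $\tau\ge1/R$. For $k_i\ge2$, the definition of $\tau$ also gives

$$\nu^{c_{k_i}}\le\varepsilon^2\quad\Longrightarrow\quad\nu^{2k_i-1}\tau\le\varepsilon^2\ \text{ and }\ \nu^{2k_i+1}\le\varepsilon^2.\tag{6}$$

**Unbalanced zeros.** The inequality $R\ge T^{\alpha(\zeta)}$ says that $\omega^{c_g}\le\varepsilon^2$. So $\nu^{c_{k_i}}\le\varepsilon^2$.

If $k_i\ge2$, put $P=\nu+\min\{1,\tau/\nu\}\le2$. By (6), $\nu^{2a}P\le2\varepsilon^2$. Therefore $\varsigma^2\le4$ and $\varsigma^2W\le4R$.

If $k_i=1$, then $\nu\le\varepsilon^{2/3}$ and $R^{-1/2}\le\varepsilon^{1/3}$. Therefore $\varsigma\le3\varepsilon^{1/3}$ and $\varsigma^2W\le9R$.

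**Balanced zeros with $k=1$.** Here $\varepsilon\le\nu\le1/R$ and $R\ge T^{1/5+\delta}$. Thus

$$\varsigma^2\lesssim T/R^5+1/R,\qquad \varsigma^2W\le\varsigma^2/\nu\lesssim T/R^4+1+1/(R\varepsilon)\lesssim R.$$

**Balanced zeros with $k\ge2$.** We have $\varsigma\le\varsigma_1+\varsigma_2$, where $\varsigma_1=\nu^{a+1}/\varepsilon$ and $\varsigma_2=\nu^{a-1}\tau/\varepsilon$. Both increase with $\nu$.

Suppose $\zeta$ is not exceptional. At $\nu=\omega$, the terms $\varsigma_1$ and $\varsigma_2$ are polynomially small once $\alpha+\delta$ exceeds $\frac{2k-1}{4k+1}$ and $\frac{2k-3}{4k-5}$, respectively. Both thresholds lie below $\alpha(\zeta)$, because

$$c_k\le2k+\tfrac12,\qquad (2k-2)^2(4k-1)-(2k-1)^2(4k-5)=1.$$

The product $\varsigma_1^2\nu^{1-2k}$ increases with $\nu$ and is at most $R$ at $\omega$. The product $\varsigma_2^2W$ peaks at $\nu_*=T^{-1/(4k-1)}$. There $\nu_*^{c_k}\le\varepsilon^2$, so (6) bounds it by $R$.

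Suppose $\zeta$ is exceptional. The inequality $\alpha+\delta>\alpha(\zeta)$ says that $\omega$ is smaller than $\varepsilon^{(2k-3)/(k(2k-1))}$ by a power of $T$. This makes $\varsigma_2$ polynomially small. It does the same for $\varsigma_1$, since $(k+2)(2k-3)\ge k(2k-1)$ for $k\ge3$. Both products $\varsigma_j^2\nu^{1-2b}$ increase with $\nu$, and $\omega^{1-2b}=R$. ∎

### B.4 Proof of Lemma 5 (Hedges Earn the Hidden Power)

If $\nu<\tau$, then $u_t=0$ and $s_t\lesssim\nu^a\le\varsigma\varepsilon$, as required. Assume $\nu\ge\tau$.

The filter $\lambda_\nu$ has geometric coefficients, and

$$\|\lambda_\nu\|_{(0)}=1,\quad\|\lambda_\nu\|_{(\nu)}=2,\quad\|\lambda_\nu\|_2^2\le\nu,\quad\partial\lambda_\nu=\nu(1-\lambda_\nu).$$

Put $\beta=\nu\partial/(\nu+\partial)^2=\lambda_\nu(1-\lambda_\nu)$. Then $\|\partial\beta\|_{(0)}\le4\nu$ and $\|\beta\lambda_\tau\|_{(0)}\le2\tau/\nu$. Also,

$$NG=\nu^a\beta(1-\lambda_\tau)^{k_i-1}z^{-1}(d_i/\partial^{k_i})\,\xi\mathbf 1_i^\top .$$

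**Size and fluctuations.** W.h.p.,

$$\|u_t\|\lesssim\|NG\|_{(0)}+\|N\|_2\lesssim\nu^a+\nu^{a-1}\tau^{3/2-k_i}\lesssim\varsigma .$$

Apply Lemma 8 at scale $\tau$, with $P=N$, $K=\nu^{a-1}\tau^{1-k_i}$, and $J=H$ or $J=QG$.

If $k_i\ge2$, Lemma 4 gives $K\le\varsigma\tau^{-1/2}\le\varsigma\sqrt R$ and $K\tau^{-1/2}\lesssim R$. If $k_i=1$, then $K=1\le\varsigma\sqrt R$ and $K\tau^{-1/2}\le\varepsilon^{-1/2}\le R$. In both cases the error is $\mathcal E(\varsigma\sqrt R,R)$.

**Noise means.** The $\mathbb E_0$ terms involve only the first $h+O(1)$ coefficients of $N$. Each is $\lesssim\nu^{a+1}\le\varsigma\varepsilon$.

**Disturbance terms.** Since $G(\zeta)=0$, the Laurent polynomial $G^*$ is divisible by $\partial$. Hence $\|G^*Q^*NG\|_{(0)}\lesssim\nu^{a+1}$, which proves the second identity.

By the choice of $\xi$, the filter $H^*NG$ differs from $C_\chi\nu^a\beta\mathbf 1_i\mathbf 1_i^\top$ by $\lesssim\nu^a(\nu+\tau/\nu)$ in $\|\cdot\|_{(0)}$. The term $\tau/\nu$ is absent when $k_i=1$. So the difference is $\lesssim\varsigma\varepsilon$.

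On the unit circle, $\operatorname{Re}(1/\partial)=\frac12$ and $\operatorname{Re}\partial=|\partial|^2/2$. Since $1/\beta=\nu/\partial+2+\partial/\nu$,

$$\operatorname{Re}\beta=2|\beta|^2+\frac\nu2|\beta|^2+\frac{|\partial\beta|^2}{2\nu}.$$

The last two terms are $O(\nu)$ in $\|\cdot\|_{(0)}$. By (2),

$$\langle w_t,(H^*NGw)_t\rangle=2C_\chi\nu^a|(\beta w^{(i)})_t|^2+\tilde O(\varsigma\varepsilon)+\mathcal E(0,1).$$

By (4), $\|\chi/\beta\|_{(\nu)}$ is bounded by an absolute constant. For large $C_\chi$, inequality (3) with $P=\chi/\beta$ shows that the leading term is at least $s_t+\mathcal E(0,1)$. ∎

### B.5 Proof of Theorem 2 (Upper Bound)

All inequalities below hold w.h.p. Truncating a comparator at lag $h$ changes its loss by $\lesssim1$ and yields a matrix in $\mathcal M$. A $1/T$-net of $\mathcal M$ has log-cardinality $\lesssim1$. By a union bound, it suffices to compete with one fixed $M\in\mathcal M$. Put

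$$E_t=M_t-M,\qquad\mathcal D=\sum_t\|E_t\|_F^2 .$$

**Step 1: Gradient descent.** By Lemmas 3 and 7, each block sum of $\nabla_t$ has norm $\lesssim R$. The $r$th update is therefore $\lesssim1/r$, and $\mathrm{TV}(M_t)\lesssim1$. Summing the usual projected-gradient inequality over blocks gives

$$\sum_t\langle\nabla_t,E_t\rangle\le\tfrac\mu2\mathcal D+\tilde O(R).$$

Apply Lemma 8 to the entries of $\phi_t\phi_t^\top$, and Lemma 7 with weights $E_t^\top E_t$. Together with Lemma 1(3), this gives

$$\sum_t\|E_t\phi_t\|^2\ge\mu\mathcal D-\tilde O(1+\sqrt{\mathcal D}).$$

The excess loss of $M_t$ over $M$ at time $t$ equals $\langle\nabla_t,E_t\rangle+2\langle\hat\Xi_t-\Xi_t,E_t\rangle-\|E_t\phi_t\|^2$. The error term in Lemma 3 contributes $\tilde O(R+\sqrt{R\mathcal D})$ in total. By Young's inequality,

$$\sum_t\big(\|M_t\phi_t-e_t\|^2-\|M\phi_t-e_t\|^2\big)\le-\tfrac\mu4\mathcal D+\tilde O(R)+2\Big|\sum_t\langle\Upsilon_t,E_t\rangle\Big|.\tag{7}$$

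**Step 2: The bias.** For each band let $S_t=\sum_{j=1}^ts_j$. Define

$$Y=\sum_t\big(\|M_t-\bar M_t\|_F+S_t/t\big)s_t\quad\text{(balanced)},\qquad Y=\nu^aS_T\quad\text{(unbalanced)}.$$

In the balanced case, $S_t^2\le2\sum_{j\le t}S_js_j\le2tY$. Consequently,

$$\sum_ts_t/\sqrt t\lesssim\sqrt Y,\qquad\sum_t(S_t/t)^2\lesssim Y.\tag{8}$$

By convexity, $\|\bar M_t-M\|_F^2\le\mathcal D/t$.

Decompose $\psi_\omega$ into the pieces $\psi_\nu-\psi_{\nu/2}$ and a remainder $\psi_{\nu'}$ with $\nu'<\varepsilon$. Since $\Theta(\zeta)=0$, bound (4) shows that the remainder contributes $\lesssim\varepsilon\sum_t\|E_t\|_F\le\sqrt{R\mathcal D}$ to the last sum in (7). On the support of each piece, $\chi=1$. Write $\tilde w=\chi w$.

*Balanced zeros.* Let $P=(\psi_\nu-\psi_{\nu/2})\Theta$. Then $P=\chi P\chi$ and $\|P\|_{(\nu)}\lesssim\nu^a$. By (2),

$$\langle w_t,(Pw)_t\rangle=\langle\tilde w_t,(P\tilde w)_t\rangle+\mathcal E(0,1).$$

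The main term has modulus at most $\nu^a\|\tilde w_t\|^2+\nu^{-a}\|(P\tilde w)_t\|^2$. By (3) and Lemma 7, the piece contributes

$$\lesssim1+\sum_i\sum_t\|E_t\|_F\,s_t\lesssim1+\sum_i\big(Y+\sqrt{\mathcal DY}\big).$$

The second step uses $\|E_t\|_F\le\|M_t-\bar M_t\|_F+\sqrt{\mathcal D/t}$ and (8).

*Unbalanced zeros.* Use (2) to replace $\Theta$ by $H^*QG$, at cost $\mathcal E(0,1)$. Column $i$ of $(\psi_\nu-\psi_{\nu/2})H^*QG$ has norm $\lesssim\nu^{k_i}$ in $\|\cdot\|_{(\nu)}$, and it may be applied to $\tilde w^{(i)}$ in place of $w^{(i)}$. Cauchy–Schwarz and (3) bound the contribution by $\tilde O\big(1+\sum_i\sqrt{\mathcal D(1+Y)}\big)$.

Summing over pieces and coordinate filters, we obtain a number $1\le\Lambda\lesssim1$ such that

$$2\Big|\sum_t\langle\Upsilon_t,E_t\rangle\Big|\le\tfrac\mu8\mathcal D+\Lambda\sum_\iota Y+\tilde O(R).\tag{9}$$

This fixes $\Lambda$. The choice is not circular, because $M_t$ does not depend on the hedges.

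**Step 3: The hedge levels.** Consider a balanced band, and let $\rho_t'$ be the minimum appearing in Algorithm 1.

For $t\ge1/\nu$, Lemmas 3 and 7 give $\max_{r<t}|\sum_{j\le r}\hat s_j-S_r|\lesssim\sqrt{t\nu^{1-2b}}$. For $t<1/\nu$, we have $\rho_t'=\Lambda'\nu^a$. Recall that $S_t$ is nondecreasing and $s_t\lesssim\nu^a$. A sufficiently large $\Lambda'\lesssim1$ therefore ensures

$$S_t/t\le\rho_t'\lesssim S_t/t+\min\big\{\nu^a,\sqrt{\nu^{1-2b}/t}\big\}.$$

The sequence $t\rho'_t$ is nondecreasing and $\rho_t'\lesssim1$. So $\rho_t'$ decreases by $\lesssim1/t$ per step, and $\mathrm{TV}(\rho')\lesssim1$. Also $\mathrm{TV}(\bar M_t)\lesssim1$ and $\sum_t\|M_t-\bar M_t\|_F^2\lesssim\mathcal D$.

Put $Z^2=1+\sum_t\rho_t^2$. Using (8), we conclude that

$$\sum_t\rho_ts_t\ge Y,\qquad\mathrm{TV}(\rho)\lesssim1,\qquad Z^2\lesssim1+\mathcal D+Y+W.$$

For an unbalanced band, the first two bounds are immediate and $Z^2=1+W$.

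**Step 4: Combining.** Adding the hedges changes the total loss by

$$2\Lambda\sum_\iota\sum_t\rho_t\langle M_t\phi_t-e_t,u_t\rangle+\Lambda^2\sum_t\Big\|\sum_\iota\rho_tu_t\Big\|^2 .$$

Apply Lemmas 5 and 7, with weights $\rho_t$ and the entries of $\rho_tM_t$. Since $\varepsilon\sum_t\rho_t\le\sqrt R\,Z$, the change is at most

$$-2\Lambda\sum_\iota Y+\tilde O\Big(R+\sum_\iota\varsigma^2Z^2\Big).$$

By Lemma 4, $\varsigma^2Z^2\lesssim R+T^{-2\delta'}(\mathcal D+Y)$. Adding (7) and (9), the regret against $M$ is at most

$$-\tfrac\mu8\mathcal D-\Lambda\sum_\iota Y+\tilde O\Big(R+T^{-2\delta'}\Big(\mathcal D+\sum_\iota Y\Big)\Big).$$

For $T$ as in the theorem, this is $\tilde O(R)$.

Finally, $M_t$ and $\rho_t$ are bounded deterministically, so the learner's total loss has second moment $\lesssim T^{O(1)}$. The failure event is therefore negligible in expectation. ∎

## Appendix C: Omitted Details for Section 5

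Here sequences are stacked over $t=0,\dots,T$, and causal filters act as lower triangular Toeplitz matrices. Put $\hat e_t=\hat x_t-\tilde x_t$ and $\hat e_0=0$. Each $\hat e_t$ is a function of $\Delta_{0:t-1}$ and the learner's independent randomness.

### C.1 Proof of Theorem 3, Part 1 (Linear Regret)

The filter $G$ is not identically zero. Otherwise $D=0$ and $C\tilde A^jB=0$ for all $j$, so observability would give $B=0$. Since $\alpha=1$, there is thus a point $\zeta$ on the circle, and vectors $o\ne0$ and $o'$, with $G(\zeta)o=0$ and $G(\zeta)o'\ne0$. Take both vectors real if $\zeta$ is real.

**An invisible perturbation.** Apply $G$ to the ramp $\min\{1,t/\sqrt T\}\operatorname{Re}(\zeta^to)$. The output has entries $O(T^{-1/2})$ and vanishes after time $\sqrt T+O(1)$. Cancel it using Lemma 1(2). This produces a deterministic pair $(w',v')$ with

$$Gw'+G_vv'=0,\qquad\sup_t\|w'_t\|=O(1),\qquad\|v'\|=O(T^{-1/4}).$$

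After time $\sqrt T+O(1)$, the sequence $e'=Hw'+H_vv'$ equals $\operatorname{Re}(\zeta^tH(\zeta)o)$. By Lemma 1(1), $H(\zeta)o\ne0$.

Let $w^0_t=\operatorname{Re}(\zeta^to')$. For a constant $K$, the two inputs $(w^0,v)\pm K(w',v')$ produce the same $\Delta$. Their reference errors are $e^0\pm Ke'$, where $e^0=Hw^0+H_vv$.

**Two comparators.** Let $Q^\pm$ be the Luenberger observers with gains $\tilde L\pm\eta L'$, for a small fixed $\eta$. Then

$$(Q^+-Q^-)(\zeta)=2\eta(\zeta I-\tilde A)^{-1}L'+O(\eta^2).$$

Choose a real $L'$, and then the phase of $o'$, so that $(H(\zeta)o)^*(\zeta I-\tilde A)^{-1}L'G(\zeta)o'>0$. Averaging the sinusoids gives $\langle e',(Q^+-Q^-)\Delta\rangle\ge c'T$ with probability $1-o(1)$.

The average of the regrets against $Q^\pm$ in the two scenarios equals

$$\|\hat e-e^0\|^2-\tfrac12\sum_\pm\|Q^\pm\Delta-e^0\|^2+K\langle e',(Q^+-Q^-)\Delta\rangle .$$

With probability $1-o(1)$, the middle term is $O(T)$ independently of $K$. For large $K$, the average is then at least $T$. So one scenario has regret at least $T$ with probability at least $\frac12-o(1)$. Removing the shift $\pm Kv'$ changes the law of the noise by $o(1)$ in total variation. ∎

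### C.2 Proof of Lemma 6 (Two Spectra)

**A short-memory Wiener filter.** Because $Gf^\star$ is a trigonometric polynomial, so are

$$\Sigma^\star=Gf^\star G^*+\sigma^2G_vG_v^*,\qquad\Gamma^\star=Hf^\star G^*+\sigma^2H_vG_v^* .$$

Their degrees and coefficients are bounded uniformly in $\tau$. By Lemma 1(2), $\Sigma^\star\succeq cI$.

The spectral factorization theorem [15] gives $\Sigma^\star=FF^*$, where $F$ is a real polynomial filter of bounded degree that is invertible on $|z|\ge1$, including infinity. The maximum principle bounds $F^{-1}$ uniformly there. Since $F$ has bounded derivative, a uniform bound persists on $|z|\ge1-\gamma_0$ for some fixed $\gamma_0>0$. Hence

$$\bar Q=[\Gamma^\star(F^*)^{-1}]_{\text{lags}\ge1}\,F^{-1}$$

decays geometrically, uniformly in $\tau$. By construction, $\Gamma^\star-\bar Q\Sigma^\star$ has no coefficients at positive lags.

**Two Gaussian hypotheses.** Under hypothesis $j\in\{0,1\}$, let $(w_t)_{t\ge0}$ be centered stationary Gaussian with density $f_j$. Set

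$$\Sigma_j=\operatorname{Cov}(\Delta),\qquad\Gamma_j=\operatorname{Cov}(e,\Delta),\qquad K_j=\Gamma_j\Sigma_j^{-1}.$$

As for $f$, a bar denotes the average with weights $(1-q,q)$, and a prime denotes the difference. Let $\varkappa=\max_j\|f_j\|_2$, so that $1\le\varkappa=o(\sqrt{R_*})$.

Outside their first $O(1)$ rows and columns, $\Sigma_j$ and $\Gamma_j$ are block Toeplitz. Their symbols are those above with $f_j$ in place of $f^\star$, and are bounded. By Parseval's identity, the initial rows and columns have Euclidean norm $O(1)$ in $\Sigma_j$ and $O(\varkappa)$ in $\Gamma_j$. In $\Sigma'$ they have norm $O(\|Gf'\|_2+\|f'\|_{L^1})$. Lemma 1(2) and $f_j\succeq I$ give $\Sigma_j\succeq cI$. Using (a),

$$\|\Sigma_j^{\pm1}\|=O(1),\qquad\|K_j\|=O(\varkappa),\qquad\|\Sigma'\|_F=o(1).$$

Both laws of $\Delta$ are therefore within $o(1)$ of $\mathcal N(0,\bar\Sigma)$ in total variation. We work under this last law.

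**Conditional regret.** Under hypothesis $j$, use the comparator $\bar Q+(j-q)\eta Q$, where $\eta=O(1)$ is chosen below. It lies in $\mathcal Q_{\kappa,\gamma}$ when $C_0$ is large. Let $r_j$ be the conditional mean of the regret against it, given $\Delta$ and the learner's randomness. With $d=\hat e-\bar Q\Delta$, expanding the squares gives

$$(1-q)r_0+qr_1=\underbrace{\|d\|^2-2\langle d,(\bar K-\bar Q)\Delta\rangle}_{\mathrm I}+q(1-q)\underbrace{\big(2\eta\langle Q\Delta,K'\Delta\rangle-\eta^2\|Q\Delta\|^2\big)}_{\mathrm{II}} .$$

**Term I.** We have $\bar K\bar\Sigma=\bar\Gamma-q(1-q)K'\Sigma'$. By (b), $\bar\Gamma$ and $\bar\Sigma$ are within $o(\sqrt{R_*})$ in Frobenius norm of the Toeplitz matrices of $\Gamma^\star$ and $\Sigma^\star$. The product of the Toeplitz matrices of $\bar Q$ and $\Sigma^\star$ is within $O(1)$ of that of $\bar Q\Sigma^\star$. Thus $(\bar K-\bar Q)\bar\Sigma$ is block upper triangular, up to Frobenius error $o(\sqrt{R_*})$.

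Write $\Delta=Lo$, where $L$ is the lower Cholesky factor of $\bar\Sigma$ and $o$ is standard Gaussian. Since $L=\bar\Sigma L^{-\top}$,

$$(\bar K-\bar Q)L=J_1+J_2,$$

where $J_2$ is block upper triangular and $\|J_1\|_F+\|J_2\|=o(\sqrt{R_*})$.

First, $\langle d,J_1o\rangle\le\frac14\|d\|^2+\|J_1o\|^2$. Second, $(J_2^\top d)_t$ is determined before $o_t$ is drawn. The Gaussian exponential martingale therefore gives

$$\langle d,J_2o\rangle\le\tfrac14\|d\|^2+2x\|J_2\|^2$$

with probability at least $1-e^{-x}$. Hence $\mathrm I\ge-o_{\mathbb P}(R_*)$.

**Term II.** We have $K'\bar\Sigma=\Gamma'-((1-q)K_1+qK_0)\Sigma'$ and $\operatorname{tr}(Q^\top\Gamma')=T\vartheta+O(1)$. So $\langle Q\Delta,K'\Delta\rangle$ has mean $T\vartheta+O(\varkappa\sqrt T)$. Its standard deviation is $O(\varkappa\sqrt T)=o(T|\vartheta|)$.

Also, $\|Q\Delta\|^2\le C_1T$ with probability $1-o(1)$, for a constant $C_1$. Taking $\eta=\vartheta/C_1$ gives $\mathrm{II}\ge T\vartheta^2/(2C_1)$ with probability $1-o(1)$.

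**Conclusion.** For one of the two hypotheses, $r_j\ge cR_*$ with probability at least $\frac12-o(1)$. The regret against a fixed comparator is affine in $e$, so it is conditionally Gaussian. It is thus at least $r_j$ with conditional probability at least $\frac12$.

Finally, $\max_t\|w_t\|=O(\sqrt{\log T})$ with probability $1-o(1)$. Averaging over $w$ yields a deterministic admissible sequence for which the regret is at least $cR_*$ with probability at least $1/5$. ∎

### C.3 Proof of Theorem 3, Part 2 (Intermediate Exponents)

Take $\zeta$ with $\alpha(\zeta)=\alpha$. Let $\varrho=1/\log T$ and $\mathcal B=\{\theta:\nu\le\theta-\arg\zeta\le2\nu\}$.

Obtain $\bar f$ from $f^\star$ by deleting the term $\tau\varpi$ within angular distance $\tau$ of $\{\zeta,\bar\zeta\}$. If $\zeta$ is unbalanced, also add $\varrho\nu^{-1}\mathbf 1_m\mathbf 1_m^\top$ on $\pm\mathcal B$. Let $f'$ equal $\mathsf p\nu^{-1}E$ on $\mathcal B$, its complex conjugate on $-\mathcal B$, and zero elsewhere. Finally, set $f_j=\bar f+(j-q)f'$.

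**Choice of $E$ and $Q$.** Both $H(\zeta)$ and $U(\zeta)$ are injective. A real two-tap filter can take any complex value at a nonreal $\zeta$, and any real value at a real $\zeta$. We can therefore choose $Q$ so that, on $\mathcal B$,

$$H^*QG=\partial^g\big(\mathbf 1_m\mathbf 1_1^\top+O(\nu)\big),\qquad \partial=\mathrm i(\theta-\arg\zeta)+O(\nu^2).$$

- If $m\ge2$, let $o=(\mathbf 1_1+\mathrm i^g\mathbf 1_m)/\sqrt2$. Take $E=oo^*$ at a balanced zero, and the off-diagonal part of $oo^*$ at an unbalanced zero.
- If $m=1$ and $\zeta$ is not exceptional, take $E=1$ and multiply the prescribed value $Q(\zeta)$ by $(-\mathrm i)^k$.
- If $\zeta$ is exceptional, take $E=1$ and multiply $Q$ by the real filter $(-\mathrm i)^{k+1}\partial$.

This gives $\vartheta\asymp\mathsf p\nu^{k+1}$ at an exceptional zero, and $\vartheta\asymp\mathsf p\nu^g$ otherwise.

**Choice of scales.** We use the following parameters.

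| Case | $\nu$ | $\tau$ | $q$ | $\mathsf p$ | $R_*\asymp$ |
|---|---|---|---|---|---|
| $g=k=1$ | $T^{-1/5}$ | $0$ | $\frac12$ | $\varrho\nu$ | $\varrho^2T^\alpha$ |
| $g=k\ge2$, not exceptional | $T^{-1/(4k-1)}$ | $\varrho^2\nu^{\frac{2k-1}{2k-2}}$ | $\tau/\nu$ | $\varrho$ | $\varrho^4T^\alpha$ |
| exceptional, $k\ge3$ | $T^{-\alpha/(2k-3)}$ | $\varrho\nu^{\frac{2k}{2k-3}}$ | $\frac12$ | $\varrho\tau/\nu$ | $\varrho^4T^\alpha$ |
| $1=g<k$ | $T^{-\alpha/(2k-1)}$ | $0$ | $\frac12$ | $\sqrt{\varrho\nu}$ | $\varrho T^\alpha$ |
| $2\le g<k$ | $T^{-\alpha/(2k-1)}$ | $\varrho^2\nu^{\frac{2g-1}{2g-2}}$ | $\frac12$ | $\sqrt{\varrho\tau/\nu}$ | $\varrho^3T^\alpha$ |

**Admissibility.** In each row $\tau\le\nu$, and $\bar f-I\succeq(1+\tau/(4\nu^2))I$ on $\mathcal B$. This gives $f_j\succeq I$ in the first three rows, using $E\succeq0$ in the second. In the last two rows, $f_j\succeq I$ follows from the $2\times2$ determinant in coordinates $1$ and $m$. The bounds on $\|f_j\|_{L^1}$ and $\|Gf_j\|_\infty$ follow from the truncation and from the order-$g$ vanishing of $G$.

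**Condition (a).** We have $\|Gf'\|_2+\|f'\|_{L^1}=O(\mathsf p)\to0$. Moreover, in each row,

$$T\|Gf'G^*\|_2^2=O(T\mathsf p^2\nu^{2g+2k-1})=O(\varrho).$$

**Condition (b).** The truncation contributes $O(T\tau^{2g-1})$ to $T\|G(\bar f-f^\star)\|_2^2$. Relative to $R_*$, this is $O(\varrho^{4k-6})$, $O(\varrho^{2k-5})$ and $O(\varrho^{4g-5})$ in rows two, three and five, respectively. It is zero in the other rows.

The term added at an unbalanced zero contributes $O(T\varrho^2\nu^{2k-1})$. This is $o(R_*)$ because $2k-1\ge c_g$, with strict inequality when $g\ge2$.

Finally, $\|f_j\|_2^2$ is $O(1)$ in row one, $O(1/\nu)$ in row four, and $O(1/\tau)$ in the other rows. In those other rows, $\tau^{2g-1}$ equals $T^{\alpha-1}$ up to logarithmic factors, so (5) gives $1/\tau=o(R_*)$. Thus $\|f_j\|_2^2=o(R_*)$ in every row.

Lemma 6 now applies, and $R_*\ge cT^\alpha/\log^4T$ in all cases. ∎
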